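# A short convergence proof for discretized Nash equilibria of elliptic multiobjective control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the theorem of Dreves (2016) on the approximation of generalized Nash equilibria for linear elliptic control problems with control and state constraints. For a uniformly coercive discretization with consistent equations, constraints and objectives, every admissible weak limit of discrete equilibria is an equilibrium, and the associated states converge strongly. Most of the known proof is spent on the states. We replace this part by a single inequality, obtained by testing with the error divided by the square of its norm. No a priori bound is needed, and three of the eleven original assumptions, and half of a fourth, go unused. Two examples show that the original wording needs correction: the existence of an admissible weak limit is not automatic, and the controls in general converge only weakly.

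**Keywords:** generalized Nash equilibrium, optimal control, elliptic equation, state constraints, finite elements, convergence

## 1. Introduction

Suppose that several players control the same elliptic equation, each with an objective of their own. If the state is constrained, the choices open to one player depend on the controls of the others, and the natural solution concept is the generalized Nash equilibrium of Arrow and Debreu (1954). Since equilibria are computed on a mesh, one needs to know that discrete equilibria approximate continuous ones.

Borzì and Kanzow (2013) studied such games without state constraints, and Hintermüller and Surowiec (2013) treated state constraints by penalization. Dreves (2016, Theorem 1) proved convergence for a general class of discretizations, extending results of Haslinger and Neittaanmäki (1996, Theorems 10.3 and 10.4) for a single objective. This theorem is the basis of his constructive existence proof, and it is our subject.

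Abstract stability results for equilibria are given by Lignola and Morgan (1997), Gürkan and Pang (2009), Hintermüller and Stengl (2021) and, in finite dimensions, Cotrina, Fierro and López (2026). They take some form of convergence of the objectives and feasible sets as a hypothesis. Here that convergence has to be derived from the state equation, by showing that weakly convergent controls have strongly convergent discrete states. Dreves (2016, Lemma 1) does this in four steps. He bounds the states, identifies a weak limit as a solution of the continuous equation, returns to the whole sequence by uniqueness, and obtains strong convergence from an energy estimate.

We show that the first three steps can be omitted. Let $d_h$ be the difference between the discrete state and an approximation of the exact one. If $d_h$ stays away from zero, then $d_h/\|d_h\|^2$ is bounded, however large $d_h$ may be. Tested with this function, the discrete equation has a residual that is bounded below by coercivity. By consistency, the same residual tends to zero along a subsequence. This contradiction is the whole argument.

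The ingredients are classical. Comparison with an approximation of the exact solution goes back to Céa (1964) and Strang (1972); see also Di Pietro and Droniou (2018). It is also used in the last step of Dreves. Estimates of Strang's type involve consistency errors in a dual norm, and the present assumptions would first have to be converted into that form. Detecting norm convergence with weakly convergent test sequences is a familiar device in the theory of discrete convergence; see Stummel (1970). Our contribution is the observation that one normalized test function makes both this conversion and the weak convergence analysis of the states unnecessary. The short final passage to the limit in the Nash inequalities is the standard one, and there we follow Dreves.

Two points in the original statement cannot be kept literally.

- It asserts that the discrete controls accumulate at an admissible control, but the listed assumptions do not imply this. We make it a hypothesis. It holds whenever the discrete admissible sets lie in the continuous one.
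- In the text we work from, the convergence of the controls is written with a strong arrow. The proof given there yields weak convergence, so this may be a misprint, and the strong assertion is false in general. We prove weak convergence, and recover strong convergence for quadratic control costs in Hilbert spaces.

Section 2 fixes the notation. Section 3 contains the proof, followed by its consequences for existence. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. The control game and its discretization

All spaces are real. Let $V$ be a Hilbert space with norm $\|\cdot\|$, and let $Q\subseteq V$ be nonempty, closed and convex. Player $\nu\in\{1,\dots,N\}$ has a reflexive Banach space $U^\nu$, a closed, bounded and convex set $U^\nu_{ad}\subseteq U^\nu$, and an objective $J^\nu:V\times U^\nu\to\mathbb R$. The products over all players are $U$ and $U_{ad}$. We write $u=(u^\nu,u^{-\nu})$ to single out one player.

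Given a bilinear form $a$ on $V$, an element $f\in V'$ and compact linear operators $B^\nu:U^\nu\to V'$, put

$$\ell(u,v):=\Big\langle \sum_{\nu=1}^N B^\nu u^\nu+f,\;v\Big\rangle .$$

As in Dreves (2016), we assume that each $u\in U$ has exactly one state $y(u)\in V$, defined by

$$a(y(u),v)=\ell(u,v)\qquad\forall v\in V. \tag{1}$$

With

$$\theta^\nu(u):=J^\nu(y(u),u^\nu),\qquad X^\nu(u^{-\nu}):=\{u^\nu\in U^\nu_{ad}\mid y(u^\nu,u^{-\nu})\in Q\},$$

the game reads

$$\min_{u^\nu}\ \theta^\nu(u^\nu,u^{-\nu})\quad s.t.\quad u^\nu\in X^\nu(u^{-\nu}),\qquad \nu=1,\dots,N. \tag{2}$$

We call $\hat u$ an *equilibrium* of (2) if, for each $\nu$, the control $\hat u^\nu$ belongs to $X^\nu(\hat u^{-\nu})$ and minimizes $\theta^\nu(\cdot,\hat u^{-\nu})$ over that set.

For $h\in(0,1)$, the discretization consists of

- finite dimensional subspaces $V_h\subseteq V$, $V_h'\subseteq V'$ and $U_h^\nu\subseteq U^\nu$;
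- nonempty, closed and convex sets $Q_h\subseteq V_h$ and $U^\nu_{ad,h}\subseteq U_h^\nu$, the latter with product $U_{ad,h}$;
- a bilinear form $a^h$ on $V_h$ and objectives $J_h^\nu:V_h\times U_h^\nu\to\mathbb R$;
- a right hand side $\ell_h(u_h,v_h):=\langle\sum_\nu B_h^\nu u_h^\nu+f_h,v_h\rangle_h$, where $B_h^\nu:U_h^\nu\to V_h'$ is linear, $f_h\in V_h'$, and $\langle\cdot,\cdot\rangle_h$ is a pairing of $V_h'$ with $V_h$.

The discrete state $y_h(u_h)\in V_h$ is defined by

$$a^h(y_h(u_h),v_h)=\ell_h(u_h,v_h)\qquad\forall v_h\in V_h. \tag{3}$$

This is a square linear system, and assumption (A1) below makes it nonsingular. Forming $\theta_h^\nu$ and $X_h^\nu$ from the discrete data in the same way as above, we obtain the game

$$\min_{u_h^\nu}\ \theta_h^\nu(u_h^\nu,u_h^{-\nu})\quad s.t.\quad u_h^\nu\in X_h^\nu(u_h^{-\nu}),\qquad \nu=1,\dots,N. \tag{4}$$

The games (2) and (4) are problems (4) and (5) of Dreves (2016).

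## 3. From discrete to continuous equilibria

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. The index $h$ runs through a sequence tending to zero. The assumptions are understood to hold for every such sequence, and hence along subsequences, which is also how they are used in the original proof. Below, $y_h,z_h,v_h,w_h\in V_h$ and $u_h^\nu\in U^\nu_{ad,h}$, and $\nu$ is arbitrary.

- **(A1)** There is an $m>0$ with $a^h(v_h,v_h)\ge m\|v_h\|^2$ for all $h$ and all $v_h$.
- **(A2)** Every $z\in V$ is the strong limit of a sequence $\{z_h\}$.
- **(A3)** If $z_h\to z$ and $w_h\rightharpoonup w$, then $a^h(z_h,w_h)\to a(z,w)$.
- **(A4)** If $u_h\rightharpoonup u\in U_{ad}$ and $w_h\rightharpoonup w$, then $\ell_h(u_h,w_h)\to\ell(u,w)$.
- **(A5)** If $y_h\in Q_h$ and $y_h\to y$, then $y\in Q$.
- **(A6)** If $u_h^{-\nu}\rightharpoonup u^{-\nu}\in U_{ad}^{-\nu}$ and $X_h^\nu(u_h^{-\nu})\neq\emptyset$, then every $u^\nu\in X^\nu(u^{-\nu})$ is the strong limit of controls $u_h^\nu\in X_h^\nu(u_h^{-\nu})$.
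- **(A7)** If $y_h\to y$ and $u_h^\nu\rightharpoonup u^\nu\in U^\nu_{ad}$, then $\liminf J_h^\nu(y_h,u_h^\nu)\ge J^\nu(y,u^\nu)$. If moreover $u_h^\nu\to u^\nu$, then $J_h^\nu(y_h,u_h^\nu)\to J^\nu(y,u^\nu)$.

All of these are contained in the assumptions (H1)–(H11) of Dreves (2016):

| Here | (A1) | (A2) | (A3) | (A4) | (A5) | (A6) | (A7) |
|---|---|---|---|---|---|---|---|
| There | (H1) | (H4) | half of (H3) | sum of (H6), (H8) | (H9) | (H10) | (H11) |

We do not use (H2), (H5) and (H7). These are uniform bounds for $a^h$, for $f_h$, and for the control term along bounded sequences of controls. Nor do we use the other half of (H3), which is (A3) with weak convergence in the first argument and strong convergence in the second.

**Lemma 1** *Assume (A1)–(A4). If $u_h\in U_{ad,h}$ and $u_h\rightharpoonup u\in U_{ad}$, then $y_h(u_h)\to y(u)$.*

**Proof** By (A2), choose $z_h\to y(u)$, and put $d_h:=y_h(u_h)-z_h$. We must show that $d_h\to0$. Otherwise $\|d_h\|\ge\varepsilon>0$ along a subsequence. There the functions

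$$w_h:=d_h/\|d_h\|^2\in V_h$$

have norm at most $1/\varepsilon$, so we may assume $w_h\rightharpoonup w$. Then

$$m\ \overset{(A1)}{\le}\ a^h(d_h,w_h)\ \overset{(3)}{=}\ \ell_h(u_h,w_h)-a^h(z_h,w_h)\ \xrightarrow{(A3),(A4)}\ \ell(u,w)-a(y(u),w)\ \overset{(1)}{=}\ 0,$$

which contradicts $m>0$. □

**Theorem 1** *Assume (A1)–(A7), and let $\hat u_h$ be equilibria of (4). Suppose that*

- **(A0)** *some subsequence of $\{\hat u_h\}$ converges weakly to a point of $U_{ad}$.*

*This is automatic if $U_{ad,h}\subseteq U_{ad}$ for all $h$. Then the limit $\hat u$ of any such subsequence is an equilibrium of (2), and along that subsequence*

$$y_h(\hat u_h)\to y(\hat u)\ \text{ in } V,\qquad \theta_h^\nu(\hat u_h)\to\theta^\nu(\hat u)\quad(\nu=1,\dots,N).$$

**Proof** The set $U_{ad}$ is closed, bounded and convex in a reflexive space, hence weakly sequentially compact. This gives (A0) when $U_{ad,h}\subseteq U_{ad}$.

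Pass to a subsequence with $\hat u_h\rightharpoonup\hat u\in U_{ad}$. By Lemma 1, $y_h(\hat u_h)\to y(\hat u)$. Thus $y(\hat u)\in Q$ by (A5), so $\hat u^\nu\in X^\nu(\hat u^{-\nu})$ for every $\nu$.

Fix $\nu$ and $u^\nu\in X^\nu(\hat u^{-\nu})$. The set $X_h^\nu(\hat u_h^{-\nu})$ contains $\hat u_h^\nu$, so by (A6) it contains controls $u_h^\nu\to u^\nu$. Lemma 1 gives $y_h(u_h^\nu,\hat u_h^{-\nu})\to y(u^\nu,\hat u^{-\nu})$. Using (A7) at both ends and the discrete equilibrium property in the middle, we get

$$\theta^\nu(\hat u)\le\liminf\theta_h^\nu(\hat u_h)\le\limsup\theta_h^\nu(\hat u_h)\le\lim\theta_h^\nu(u_h^\nu,\hat u_h^{-\nu})=\theta^\nu(u^\nu,\hat u^{-\nu}).$$

Hence $\hat u$ is an equilibrium. The choice $u^\nu=\hat u^\nu$ shows that the values converge. □

The original proof also begins with (A0), which it infers from the boundedness of $U$. But $U$ is a vector space, and (H1)–(H11) do not confine the sets $U_{ad,h}$; see Example 1. Since (A0) is part of the conclusion of the original theorem, no weaker additional hypothesis could repair it.

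The main theorem is now proved, and the rest of this section contains complements. First, convergence of the values gives strong convergence of the controls for objectives of the usual tracking type.

**Corollary 1** *In Theorem 1, suppose that for some $\nu$ the space $U^\nu$ is a Hilbert space and*

$$J^\nu(y,u^\nu)=G(y)+\tfrac\alpha2\|u^\nu\|_{U^\nu}^2,\qquad J_h^\nu(y_h,u_h^\nu)=G_h(y_h)+\tfrac\alpha2\|u_h^\nu\|_{U^\nu}^2,$$

*where $\alpha>0$ and $G_h(y_h)\to G(y)$ whenever $y_h\to y$. Then $\hat u_h^\nu\to\hat u^\nu$ along the same subsequence.*

**Proof** The states and the values converge, so $\|\hat u_h^\nu\|_{U^\nu}\to\|\hat u^\nu\|_{U^\nu}$. In a Hilbert space, weak convergence and convergence of the norms imply strong convergence. □

Theorem 1 also yields the following existence statement at once.

**Proposition 1** *Assume (A1)–(A7). If (4) has equilibria $\hat u_h$ for a sequence $h\to0$, and these satisfy (A0), then (2) has an equilibrium.*

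Solvability of (4) is the content of Dreves (2016, Theorem 2). It is derived there from a theorem of Arrow–Debreu type and two continuity theorems of Hogan (1973) for point-to-set maps. To make the existence proof self-contained, we deduce it from Brouwer's fixed point theorem. The method is not ours: it is the partition of unity argument of Browder (1968), applied to sets of preferred strategies as in Gale and Mas-Colell (1975) and Yannelis and Prabhakar (1983).

**Theorem 2** *Fix $h$ and assume (A1). Let $U_{ad,h}$ be compact and all $J_h^\nu$ continuous. Let $g_h:U_{ad,h}\to\mathbb R^k$ be continuous, with components that are convex in each player's variable separately. Suppose that for all $\nu$ and all $u^{-\nu}\in U_{ad,h}^{-\nu}$:*

- *$X_h^\nu(u^{-\nu})=\{p\in U^\nu_{ad,h}\mid g_h(p,u^{-\nu})\le0\}$;*
- *$\theta_h^\nu(\cdot,u^{-\nu})$ is quasi-convex on this set;*
- *$g_h(s,u^{-\nu})<0$ for some $s\in U^\nu_{ad,h}$ (a Slater point).*

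*Then (4) has an equilibrium.*

**Proof** Let $g$ be the maximum of the components of $g_h$. The functions $\theta_h^\nu$ are continuous because the map $y_h(\cdot)$ is affine. For $u\in U_{ad,h}$, let $P^\nu(u)$ be the set of all $p\in U^\nu_{ad,h}$ with

$$g(p,u^{-\nu})<0\qquad\text{and}\qquad\big[\,g(u)>0\ \text{ or }\ \theta_h^\nu(p,u^{-\nu})<\theta_h^\nu(u)\,\big].$$

This set is convex and does not contain $u^\nu$. For fixed $p$, the condition $p\in P^\nu(u)$ defines a relatively open set of points $u$.

If $u$ is not an equilibrium, then some $P^\nu(u)$ is nonempty. Indeed, if $g(u)>0$, take a Slater point. If $g(u)\le0$, some player has a feasible and strictly better control, and we move it slightly towards a Slater point.

Suppose there is no equilibrium. Then finitely many open sets $O_j=\{u\mid p_j\in P^{\nu_j}(u)\}$ cover $U_{ad,h}$. Take continuous functions $\beta_j\ge0$ with sum one, such that $\beta_j$ vanishes outside $O_j$. The continuous map

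$$u\mapsto\sum_j\beta_j(u)\,(p_j,u^{-\nu_j})$$

sends the compact convex set $U_{ad,h}$ into itself, so it has a fixed point $u$. For each $\nu$, the fixed point equation reads

$$\sum_{j:\,\nu_j=\nu}\beta_j(u)\,(p_j-u^\nu)=0.$$

For some $\nu$ these weights are not all zero. Then $u^\nu$ is a convex combination of points of $P^\nu(u)$, a contradiction. □

We end the section with two observations on Lemma 1.

- The scalar product of $V$ plays no role, so the lemma and Theorem 1 remain true in a reflexive Banach space $V$.
- Coercivity can be replaced by a uniform inf-sup condition: for each nonzero $d_h\in V_h$ there is a unit vector $v_h\in V_h$ with $a^h(d_h,v_h)\ge m\|d_h\|$. The system (3) is still nonsingular, and the proof is unchanged with $w_h:=v_h/\|d_h\|$.

## 4. Examples

The first two examples satisfy all of (H1)–(H11), and they show that both corrections to the statement are necessary. In both we take $N=1$, $V=V_h=Q=Q_h=\mathbb R$, $a(y,v)=a^h(y,v)=yv$ and $f=f_h=0$. Further players with control space $\{0\}$ and objective $0$ can be added without effect.

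In Examples 2 and 3, $e_1,e_2,\dots$ are the unit vectors of $\ell^2$, $(\cdot,\cdot)$ is its scalar product, and $n:=\lceil1/h\rceil\ge2$.

**Example 1** *Assumption (A0) cannot be omitted.* Let $U=U_h=\mathbb R$, let $B=B_h$ be the identity, and put

$$J(y,u)=J_h(y,u)=-u,\qquad U_{ad}=[0,1],\qquad U_{ad,h}=[0,2].$$

The discrete equation and objective equal the continuous ones, and (H10) holds with constant sequences because $U_{ad}\subseteq U_{ad,h}$. The only discrete equilibrium has control and state equal to $2$. The only continuous equilibrium has control and state equal to $1$.

**Example 2** *The controls need not converge strongly, even if $U_{ad,h}\subseteq U_{ad}$ and the discrete equilibria are unique.* Let $U=\ell^2$, let $U_{ad}$ be its closed unit ball, and put

$$U_h=\operatorname{span}\{e_1,\dots,e_n\},\qquad U_{ad,h}=U_{ad}\cap U_h,\qquad B=B_h=0,$$

$$J=0,\qquad J_h(y,u)=-h\,(u,e_n).$$

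Assumptions (H1)–(H9) are immediate. Truncation gives (H10), and (H11) holds because weakly convergent sequences are bounded. The unique discrete equilibrium is $\hat u_h=e_n$. These vectors have norm one and converge weakly to zero, so no subsequence converges strongly.

**Example 3** *Lemma 1 covers discretizations for which the unused half of (H3) fails.* Let $V=\ell^2$, $V_h=\operatorname{span}\{e_1,\dots,e_n\}$ and

$$a(y,v)=(y,v),\qquad a^h(y,v)=(y,v)+\tfrac12(y,e_n)(v,e_1).$$

Let $\ell_h$ be the restriction of $\ell$. Then (A1) holds with $m=1/2$, and (A2) is clear. Assumption (A3) holds because $z_h\to z$ implies $(z_h,e_n)\to0$, and (A4) follows from the compactness of the $B^\nu$.

However, $e_n\rightharpoonup0$ while $a^h(e_n,e_1)=1/2$. So one cannot in general pass to a weak limit in the first argument of $a^h$, which is how the original proof identifies the limiting state.

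## 5. Conclusion

For uniformly coercive and consistent discretizations, we proved that admissible weak limits of discrete generalized Nash equilibria are equilibria, with strong convergence of the states and convergence of the values. The analysis of the state equation consists of one inequality, and its only tool is weak sequential compactness of bounded sets. The examples show that the existence of an admissible weak limit has to be ensured separately, and that strong convergence of the controls requires additional structure, such as a quadratic control cost.
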